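# Replanning at Return Times: Short Proofs for Recurrence Entropy and Bit Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact set is controlled $\tau$-recurrent if, from each of its points, some trajectory meets it in every time window of length $\tau$. Sibai and Mallada studied the entropy of this task and gave an algorithm for performing it asymptotically over a limited channel. We give a short proof of their guarantee for a modified algorithm, which replans only when its current plan is in the set. Suppose nearby states can be steered back within time $\tau$ without moving farther away. Then the algorithm keeps the window exactly $\tau$, converges at any prescribed rate $\alpha$, and uses $n(L^++\alpha)/\ln 2$ bits per unit time. Here $n$ is the dimension and $L^+$ is a limit of local Lipschitz constants. We also give short proofs of their entropy comparison and bounds, with corrected constants and, for the lower bound, $C^1$ dynamics and positive volume. Examples show that the original algorithm can violate its guarantee, and that the original constants can fail in the comparison and the upper bound.

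## 1 Introduction

Topological entropy [3] measures how quickly the trajectories of a dynamical system become distinguishable. Its counterparts in control measure the information that a task requires [4]. Invariance entropy [5], for instance, is the growth rate of the number of control signals needed to keep a set $Q$ invariant.

Sibai and Mallada [1] relaxed invariance to $\tau$-recurrence, which permits absences from $Q$ of length at most $\tau$. They compared the two entropies and bounded the new one (their Theorems 1, 3 and 5). They then gave a finite-rate algorithm for achieving recurrence asymptotically (Theorems 7 and 8). We regard the guarantee for this algorithm as their main theorem, since it has the only long proof. We reprove the three entropy results as well.

The difficulty in that proof comes from discarding the current plan at every multiple of $\tau$, possibly far from $Q$. The delay this causes is estimated through a containment lemma, a Lipschitz return time and an induction with several cases. In this work, we change plans only at times when the plan is in $Q$. There is then no delay to estimate, and one short induction with Grönwall's inequality suffices.

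We do not prove all the statements of [1] verbatim, because several are false as printed. The differences are these.

- **Algorithm.** The printed guarantee fails for the original algorithm (Example 3). For the modified algorithm we prove stronger recurrence conclusions under a weaker return assumption (Theorem 4).
- **Constants.** The proofs in [1] use a Lipschitz constant $L_\tau$ outside the set on which it is defined. We use constants $L^+$ and $L^{\mathrm e}$ that are valid where they are needed. The comparison and the upper bound can fail with $L_\tau$ (Examples 1 and 2). The upper bound and the bit rate have exactly the printed values when the dynamics are $C^1$ and $Q$ has positive volume.
- **Lower bound.** We state its two implicit hypotheses, $C^1$ dynamics and positive volume.

The examples are not used in any proof. All numbering and corrections refer to the arXiv version of [1]. We make no claim about the later journal version [2].

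*Related Work:* The covering and volume arguments of Section 5 are those of Colonius and Kawan [5, Theorems 4.1 and 4.2], as they are in [1], and our gain there is only in economy. The moving quantizer and the form of the bit rate go back to Liberzon and Mitra [6]. Computing the next sampling time from a quantized state is the principle of quantized self-triggered control [7], and using long blocks to absorb rounding is standard. Concatenation at return times appears, without a channel, in [8, Lemma 1] and [9, Theorem 2]. Our containment estimate measures distance from one fixed point of $Q$, as in [8, Lemma 2]. What we add is the use of planned return times as the quantizer's clock.

*Organization of the Paper:* Section 2 fixes the setting and Section 3 proves two lemmas. Sections 4 and 5 treat the entropy comparison and bounds. Section 6 treats the algorithm and depends only on Section 2 and Lemma 1. Section 7 concludes.

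## 2 Preliminaries

*Notation:* Fix a norm on $\mathbb R^n$, and let $N_r(A)=\{x:d(x,A)\le r\}$. Lebesgue measure is $\lambda$, upper box dimension is $\dim_F$, and $\log$ has base 2.

For compact $S$, let $\mathrm{net}(S,\eta)$ be a fixed maximal subset of $S$ with mutual distances at least $\eta$. Every point of $S$ is at distance less than $\eta$ from it. Its size is $O(\eta^{-d})$ as $\eta\to0$, for each $d>\dim_F S$. If $S$ is a ball of radius $r\ge\eta$, comparing volumes gives
$$(r/\eta)^n\le|\mathrm{net}(S,\eta)|\le(3r/\eta)^n. \tag{1}$$

We use Grönwall's inequality in the following form. If $\ell\geq 0$ and a continuous function satisfies $a(t)\le c+\ell\int_0^ta$, then $a(t)\le ce^{\ell t}$.

### 2.1 System description

Consider $\dot x=f(x,u)$, where $f$ is locally Lipschitz and the controls are the piecewise continuous functions with values in a compact set $U\subset\mathbb R^m$. Solutions are written $\xi(x,u,t)$. Let $\mathrm{Lip}(A)$ be the least common Lipschitz constant on $A$ of the maps $f(\cdot,v)$, $v\in U$.

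### 2.2 Invariance and recurrence entropy

A function of time is *$(T,\varepsilon,\tau,Q)$-recurrent* if it meets $N_\varepsilon(Q)$ in every window $[t,t+\tau]\subseteq[0,T]$. We omit $T$ when it is infinite and $\varepsilon$ when it is zero. The set $Q$ is *$\tau$-recurrent* if a $(\tau,Q)$-recurrent trajectory starts at each of its points.

Let $r_{\rm rec}(T,\varepsilon,\tau,Q)$ be the least size of a set of controls that gives every $x\in Q$ a $(T,\varepsilon,\tau,Q)$-recurrent trajectory. For $W\supseteq Q$, let $r_{\rm inv}(T,\varepsilon,Q,W)$ be the least size of a set of controls that gives every $x\in Q$ a trajectory staying in $N_\varepsilon(W)$ on $[0,T]$. Such sets are called *spanning*, and either number may be infinite.

The entropies $h_{\rm rec}(\tau,Q)$ and $h_{\rm inv}(Q,W)$ are the corresponding values of
$$\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log r.$$
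The strict entropies $h^*_{\rm rec}$ and $h^*_{\rm inv}$ use $\varepsilon=0$ instead. We write $h_{\rm inv}(Q)=h_{\rm inv}(Q,Q)$.

Throughout, we work in the setting of [1, Section 4].

**Assumption 1.** The set $Q$ is nonempty, compact and $\tau$-recurrent. All trajectories from $Q$ exist on $[0,\tau]$, and the set $R$ of states they reach in that time is bounded.

### 2.3 Lipschitz constants

Let $\mathcal U_r$ be the set of controls that give some point of $Q$ a $(\tau,Q)$-recurrent trajectory. Let $K$ be the closed convex hull of $\{\xi(x,u,t):x\in Q,\ u\in\mathcal U_r,\ 0\le t\le\tau\}$. Then
$$\text{every $(\tau,Q)$-recurrent trajectory starting in $Q$ lies in $K$.} \tag{2}$$
Indeed, at any time the trajectory was in $Q$ at most $\tau$ earlier, and its control shifted to that visit belongs to $\mathcal U_r$.

The constants of [1] are
$$F=\max_{Q\times U}\|f\|,\qquad L_\tau=\mathrm{Lip}(K),\qquad L_{\tau,r}=\mathrm{Lip}(N_r(K)),\qquad \delta_\tau=F\tau e^{L_\tau\tau}.$$
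An *$\varepsilon$-excursion* is a trajectory segment of duration between $0$ and $\tau$ with both ends in $N_\varepsilon(Q)$. Let $E_\varepsilon$ be the union of all such segments, and put
$$L^+=\lim_{r\searrow0}L_{\tau,r},\qquad L^{\mathrm e}=\lim_{\varepsilon\searrow0}\mathrm{Lip}(E_\varepsilon),\qquad \delta^{\mathrm e}=F\tau e^{L^{\mathrm e}\tau}.$$

## 3 Tracking and Containment Lemmas

In this section, we apply Grönwall's inequality twice: to a pair of trajectories, and to a trajectory and a point.

**Lemma 1 (Tracking).** *Let $y$ be a trajectory on $[0,T]$ with control $u$, let $\rho>0$, and let $\ell\ge\mathrm{Lip}(N_\rho(y([0,T])))$. If $\|x-y(0)\|<\rho e^{-\ell T}$, then $\xi(x,u,\cdot)$ exists on $[0,T]$ and $\|\xi(x,u,t)-y(t)\|<\rho$ there.*

*Proof.* As long as the error is at most $\rho$, Grönwall's inequality bounds it by $\|x-y(0)\|e^{\ell t}<\rho$. So the error never reaches $\rho$, and the solution cannot blow up. ∎

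**Remark 1.** By Lemma 1, for each $\rho>0$ we have $E_\varepsilon\subseteq N_\rho(R)$ when $\varepsilon$ is small. Hence $L^{\mathrm e}$ is finite, and $L^{\mathrm e}\le L^+$ if $R\subseteq K$.

If $D_xf$ is continuous, then $\mathrm{Lip}$ of a convex body is the maximum of $\|D_xf\|$ over that body and $U$. Thus $L^+=L_\tau$ if, in addition, $K$ has interior, as it does when $\lambda(Q)>0$. For a linear system with $\lambda(Q)>0$, all three constants coincide.

**Lemma 2 (Containment).** *Let $\varepsilon\ge0$ be small enough that $\mathrm{Lip}(E_\varepsilon)<\infty$. A $(T+\tau,\varepsilon,\tau,Q)$-recurrent trajectory starting in $Q$ stays, on $[0,T]$, within distance*
$$\delta(\varepsilon):=(\varepsilon+F\tau)\,e^{\mathrm{Lip}(E_\varepsilon)\tau}$$
*of $Q$. Moreover, $\delta(0)\le\delta_\tau$, and $\delta(\varepsilon)\to\delta^{\mathrm e}$ as $\varepsilon\searrow0$.*

*Proof.* For $t\le T$, let $a\le t\le b$ be the nearest times at which the trajectory $x(\cdot)$ is in $N_\varepsilon(Q)$. Recurrence gives $b-a\le\tau$, so $x([a,b])\subseteq E_\varepsilon$. Choose $p\in Q\subseteq E_\varepsilon$ with $\|x(a)-p\|\le\varepsilon$. On $[a,b]$,
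$$\|\dot x\|\le F+\mathrm{Lip}(E_\varepsilon)\,\|x-p\|,$$
and Grönwall's inequality gives $\|x(t)-p\|\le\delta(\varepsilon)$.

A $0$-excursion extends to a $(\tau,Q)$-recurrent trajectory, so $E_0\subseteq K$ by (2). Hence $\delta(0)\le\delta_\tau$. The limit is the definition of $\delta^{\mathrm e}$. ∎

## 4 Relation Between Recurrence and Invariance Entropy

In this section, we place recurrence entropy between two invariance entropies.

**Theorem 1.** *Under Assumption 1,*
$$h_{\rm inv}(Q,N_{\delta^{\mathrm e}}(Q))\le h_{\rm rec}(\tau,Q)\le h_{\rm inv}(Q),$$
$$h^*_{\rm inv}(Q,N_{\delta_\tau}(Q))\le h^*_{\rm rec}(\tau,Q)\le h^*_{\rm inv}(Q).$$

*Proof.* The right-hand inequalities hold because a trajectory that stays in $N_\varepsilon(Q)$ meets it in every window. Given $\eta>0$, choose $\varepsilon>0$ with $\delta(\varepsilon)\le\delta^{\mathrm e}+\eta$. By Lemma 2,
$$r_{\rm inv}(T,\eta,Q,N_{\delta^{\mathrm e}}(Q))\le r_{\rm rec}(T+\tau,\varepsilon,\tau,Q).$$
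The growth rate of the right side is at most $h_{\rm rec}(\tau,Q)$. Now let $\eta\searrow0$. For the strict entropies, use $\varepsilon=\eta=0$ and $\delta(0)\le\delta_\tau$. ∎

Three of these four inequalities are as printed in [1, Theorem 1]. The first implies its printed form, with $\delta_\tau$, whenever $L^{\mathrm e}\le L_\tau$. In general that form is false, as a variant of the classical chattering example shows.

**Example 1.** Take $\tau=1$, the maximum norm, $Q=[-1,1]\times\{0\}^3$, and
$$\dot p=\varphi(w)p+v,\qquad \dot w=b(1+10|w|),\qquad \dot y=aw,\qquad \dot z=y^2,$$
with controls $v,b\in[-1,1]$ and $a\in\{-1,1\}$. Let $b_*$ equal $1$ on the first half of each unit interval and $-1$ on the second. It produces a 1-periodic $w_*$ with $w_*(0)=0$ and maximum $(e^5-1)/10>6$. Choose a bounded smooth $\varphi$ with $\varphi=1$ on $[-6,6]$ and $\int_0^1\varphi(w_*(t))\,dt=0$. The controls $b=0$, $v=-p(0)$ make $Q$ invariant.

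Since $z$ is nondecreasing, exact recurrence forces $z\equiv y\equiv w\equiv0$, and so $b=0$ almost everywhere. Thus $K$ lies in the $p$-axis, $L_\tau=1$, $F=2$ and $\delta_\tau=2e<5.5$. On $N_{\delta_\tau+1/2}(Q)$ we have $\dot p=p+v$ and $|p|\le7$. Two initial states kept there until time $T$ by one control therefore differ by at most $14e^{-T}$. Hence $h_{\rm inv}(Q,N_{\delta_\tau}(Q))\ge1/\ln2$.

On the other hand, take $v=0$ and $b=b_*$, and switch $a$ rapidly enough that $|y|,|z|\le\varepsilon$ on $[0,T]$. At integer times $w=0$ and $p=p(0)$. This single control is spanning, so $h_{\rm rec}(1,Q)=0$.

## 5 Recurrence Entropy Bounds

In this section, we bound the entropy from above by covering $Q$, and from below by comparing volumes. Assumption 1 remains in force.

**Theorem 2 (Upper bound).** *For every $\tau'\ge\tau$,*
$$h_{\rm rec}(\tau',Q)\le L^+\dim_F(Q)/\ln2\le L^+n/\ln2.$$

*Proof.* Fix $\varepsilon>0$ and $d>\dim_FQ$, and let $\ell=L_{\tau,\varepsilon}$. Choose a $(\tau,Q)$-recurrent trajectory from each point of $\mathrm{net}(Q,\varepsilon e^{-\ell T})$. These trajectories lie in $K$ by (2), so Lemma 1 shows that their controls are spanning for $(T,\varepsilon,\tau',Q)$. There are $O(e^{\ell dT})$ of them, which gives growth rate at most $\ell d/\ln2$. Let $\varepsilon\searrow0$ and $d\searrow\dim_FQ$. ∎

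The proof in [1] also arrives at $L^+$, and then identifies it with $L_\tau$. This is valid under the conditions of Remark 1, but not in general.

**Example 2.** Take $\tau=1$, $U=[0,1]$, $Q=[0,1]^2\times\{0\}^2$, $M>0$, and
$$\dot s=-s,\qquad \dot p=0,\qquad \dot y=a(s)(p-u),\qquad \dot z=Mz+b(s)y.$$
Here $a$ and $b$ are smooth with values in $[0,1]$. The function $a$ is positive exactly for $s>1/2$, and $b$ exactly for $s<1/8$. The control $u\equiv p$ makes $Q$ invariant. Passing from $s>1/2$ to $s<1/8$ takes more than one time unit, so $R\subseteq\{z=0\}$. Hence $L_\tau$ is bounded independently of $M$.

Now start with $s(0)=1$. Then $|y|\le1$ always, so $(T,\varepsilon,1,Q)$-recurrence with $\varepsilon\le1$ forces $|z(T)|\le2e^M$. For two values of $p$ and a common control, variation of constants gives $|\Delta z(T)|\ge c\,e^{MT}|\Delta p|$ for $T\ge3$, with $c>0$ independent of $T$ and the control. Therefore $h_{\rm rec}(1,Q)\ge M/\ln2$, which exceeds $L_\tau n/\ln2$ for large $M$.

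**Theorem 3 (Lower bound).** *If $D_xf$ is continuous and $\lambda(Q)>0$, then*
$$h_{\rm rec}(\tau,Q)\ge\frac1{\ln2}\max\Big\{0,\ \min_{N_{\delta^{\mathrm e}}(Q)\times U}\operatorname{div}_xf\Big\}.$$

*Proof.* Fix $\eta>0$. Let $W=N_{\delta^{\mathrm e}+\eta}(Q)$ and $\mu=\min_{W\times U}\operatorname{div}_xf$. Let $A_u$ be the closed set of points of $Q$ that the control $u$ keeps in $W$ on $[0,T]$. The injective map $\xi(\cdot,u,T)$ sends $A_u$ into $W$. By Liouville's formula, its Jacobian determinant on $A_u$ is $\exp\int_0^T\operatorname{div}_xf\,dt\ge e^{\mu T}$.

Thus $\lambda(A_u)\le e^{-\mu T}\lambda(W)$, and covering $Q$ takes at least $e^{\mu T}\lambda(Q)/\lambda(W)$ controls. Take growth rates, let $\eta\searrow0$, and apply Theorem 1. Entropy is also nonnegative. ∎

**Remark 2.** Positive volume cannot be dropped: for $\dot x=x$ and $Q=\{0\}$, the entropy is $0$ and the divergence is $1$.

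## 6 Algorithm for Recurrence over a Limited-Bandwidth Channel

In this section, we prove the main result. As in [1], a sensor measures the state exactly and sends bits to a controller, and both can simulate the system. The average bit rate is $\lim_{T\to\infty}\#\mathrm{bits}(T)/T$. Let $\tau>0$.

**Assumption 2.** For some $\varepsilon^*>0$, every $q\in N_{\varepsilon^*}(Q)$ can be steered into $Q$ within time $\tau$ while staying within distance $d(q,Q)$ of $Q$.

Assumption 2 of [1] asks for this on the larger set $N_{\delta_\tau+\varepsilon^*}(Q)$. It also requires the arrival time to be Lipschitz in $q$, with a constant $c^*$.

For $q\in N_{\varepsilon^*}(Q)$, let $g(q)$ be such a return control followed by a control that gives $(\tau,Q)$-recurrence. By (2),
$$\xi(q,g(q),\cdot)\ \text{ is $(\tau,Q)$-recurrent and stays in } N_{d(q,Q)}(K). \tag{3}$$

### 6.1 Algorithm description

Fix $\varepsilon\in(0,\varepsilon^*]$ and $\alpha\ge0$. For $i\ge0$, set
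$$r_i=2^{-i}\varepsilon e^{-\alpha(i^2+1)\tau},\qquad \ell_i=L_{\tau,2r_i},\qquad \eta_i=r_{i+1}e^{-\ell_i(2i+2)\tau}.$$

**Algorithm 1.** Start with $t_0=0$ and $S_0=Q$. For $i=0,1,2,\dots$:

1. At time $t_i$, the sensor sends the index of a point $q_i\in C_i:=\mathrm{net}(S_i,\eta_i)$ with $\|x(t_i)-q_i\|<\eta_i$, using $\lceil\log|C_i|\rceil$ bits.
2. Both sides compute the plan $y_i(t)=\xi(q_i,g(q_i),t-t_i)$ and the first time $t_{i+1}\ge(i+1)^2\tau$ at which $y_i$ is in $Q$.
3. The controller applies $g(q_i)(t-t_i)$ for $t_i\le t<t_{i+1}$.
4. Both sides take $S_{i+1}$ to be the closed ball of radius $r_{i+1}$ centered at $y_i(t_{i+1})$.

Ending each round in $Q$ preserves recurrence. The growing length of the rounds makes rounding costs negligible.

### 6.2 Algorithm guarantees

Let $x(\cdot)$ be the resulting trajectory from $x(0)\in Q$. Define $\hat\xi(0)=q_0$, and $\hat\xi=y_i$ on $(t_i,t_{i+1}]$.

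**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 is well defined, and:*

1. *$x(t_i)\in S_i$ for all $i$, and $\|x(t)-\hat\xi(t)\|\le\varepsilon e^{-\alpha t}$ for all $t\ge0$;*
2. *$\hat\xi$ is $(\tau,Q)$-recurrent;*
3. *for every $s\ge0$, the restriction of $x$ to $[s,\infty)$ is $(\varepsilon e^{-\alpha s},\tau,Q)$-recurrent.*

*Proof.* We show by induction that
$$x(t_i)\in S_i\subseteq N_{r_i}(Q),\qquad i^2\tau\le t_i\le(i^2+1)\tau. \tag{4}$$
This is clear for $i=0$. Suppose it holds for $i$. Then $q_i$ exists and $d(q_i,Q)\le r_i\le\varepsilon^*$. By (3), the plan $y_i$ stays in $N_{r_i}(K)$ and meets $Q$ in every window of length $\tau$. Hence
$$t_i<(i+1)^2\tau\le t_{i+1}\le((i+1)^2+1)\tau,$$
and $t_{i+1}-t_i\le(2i+2)\tau$. Lemma 1, with $\rho=r_{i+1}\le r_i$ and $\ell=\ell_i$, now gives
$$\|x(t)-y_i(t)\|<r_{i+1}\le2^{-i-1}\varepsilon e^{-\alpha t}\qquad(t_i\le t\le t_{i+1}). \tag{5}$$
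Since $y_i(t_{i+1})\in Q$, this proves (4) for $i+1$. Part 1 follows from (4) and (5).

For part 2, note that $\hat\xi(t_i)\in Q$ for every $i$. A window of length $\tau$ either contains some $t_i$, or lies inside a single interval $(t_i,t_{i+1})$, where $\hat\xi$ is the recurrent plan $y_i$. In both cases $\hat\xi$ meets $Q$ in that window.

Part 3 follows from parts 1 and 2. ∎

The factor $2^{-i-1}$ in (5) gives asymptotic recurrence for every $\alpha\ge0$.

**Corollary 1.** *Under the same assumptions, $\min_{s\le t\le s+\tau}d(x(t),Q)\to0$ as $s\to\infty$, even when $\alpha=0$.*

**Theorem 5.** *Under the same assumptions, the average bit rate of Algorithm 1 is $\beta=n(L^++\alpha)/\ln2$.*

*Proof.* We have $\ln(r_i/\eta_i)=\ln2+\alpha(2i+1)\tau+\ell_i(2i+2)\tau$ and $\ell_i\to L^+$. By (1), round $i$ therefore costs $(\beta+o(1))(2i+1)\tau$ bits. For $t_k\le T<t_{k+1}$, the total is $(\beta+o(1))(k+1)^2\tau$, while $T\sim(k+1)^2\tau$ by (4). ∎

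With $s=i\tau$, Theorem 4 gives the three conclusions of [1, Theorem 7] for the modified algorithm. The tolerance for $x$ is halved, the tolerance for $\hat\xi$ becomes zero, and the window $\tau+c^*\varepsilon e^{-(i\alpha+L_\tau)\tau}$ becomes $\tau$.

Theorem 5 gives the rate stated in [1, Theorem 8] whenever $L^+=L_\tau$. The grid count in [1] actually yields $(n/\tau)\log\lceil e^{(L_\tau+\alpha)\tau}\rceil$, which is larger unless the exponential is an integer.

**Remark 3.** Long messages can be avoided. The sensor can compute message $i+1$ at time $t_i$ by simulation. It can then spread those $O(i+1)$ bits over the multiples of $\tau$ in $(t_i,t_{i+1}]$, of which there are at least $\max\{1,2i\}$. Packets of bounded size sent every $\tau$ time units therefore suffice, at the same average rate.

Finally, we show why the algorithm had to change. The algorithm of [1] quantizes the state at each time $i\tau$, with error at most $\varepsilon e^{-i\alpha\tau}e^{-(L_\tau+\alpha)\tau}$, and applies $g(q_i)$ for time $\tau$.

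**Example 3.** Take $\tau=1$, $Q=[-1,1]$, $U=[-2,1]$ and $\dot x=u\varphi(x)$. Here $\varphi$ is smooth, odd and increasing, with $\varphi(x)=x$ on $[-3,3]$ and $\int_1^\infty dy/\varphi(y)\le2$. Then $L_\tau=L^+=2$. Put
$$\theta(q)=\int_1^{\max\{1,|q|\}}\frac{dy}{\varphi(y)}.$$
The constant control $-\max\{\theta(q),1/2\}$ brings any $q\notin Q$ monotonically to $Q$, arriving at time $\min\{2\theta(q),1\}$. So Assumption 2 of [1] holds with $c^*=2$.

For $|q|\le e^{-1/2}$, choose the recurrent control that equals $1$ on $[0,1)$, $-1$ on $[1,2)$, and $0$ afterwards. Its trajectory is outside $Q$ for at most one time unit. For the other points of $Q$, choose the zero control.

Run the algorithm of [1] from $x(0)=e^{-0.6}$ with $\varepsilon=0.01$. It applies $u=1$ on $[0,1)$, so $x(1)=e^{0.4}$ and $0.39\le\theta(q_1)\le0.41$. It then applies $u=-1/2$ at least until time $1.78$. Hence $d(x(t),Q)\ge0.05$ throughout $[0.65,1.7]$. But [1, Theorem 7(3)] asserts a visit to $N_{0.02}(Q)$ in every window of length $1+0.02e^{-2}<1.01$.

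The proof in [1] needs the return control to be essentially as fast as the plan it replaces, which its formal assumption does not guarantee. Theorem 4 needs no such comparison.

## 7 Conclusions and Future Work

Replanning at return times reduces the guarantee for finite-rate recurrence to one induction, with no containment estimate and no regularity of the return time. The entropy comparison and bounds follow from the same tracking lemma and a short containment estimate.

We have not determined whether $\delta_\tau$ can replace $\delta^{\mathrm e}$ in Theorem 3, or whether Assumption 2 permits the rate $n(L_\tau+\alpha)/\ln2$ when $L^+>L_\tau$. Our algorithm also runs open loop for increasingly long periods. This is harmless in the noise-free model of [1], but a version that tolerates disturbances would be of interest.
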